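# Estimation and variable selection for the spatial autoregressive model when most rows of the weight matrix are wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial weight matrices are rarely correct. We study a single cross-section from the spatial autoregressive model with an unknown, nonnegative, row-normalized weight matrix, a coefficient $\rho\ge0$, and a spatial multiplier with bounded row and column sums. The covariates are i.i.d. Gaussian, independent of the network and the errors, and only boundedly many are active. Each unit has a short list of presumed neighbours. An unidentified fraction $\pi$ of the lists contain all true neighbours, and the others are arbitrary. For sub-Gaussian errors, and $1-\pi$ at least a small negative power of $n$, we prove that the minimax rate for $\rho$ is
$$\min\{1,\ (\operatorname{arccosh}(1/\pi)/\log n)^2\}.$$
Consistent estimation is therefore possible if and only if $\pi=n^{-o(1)}$. The estimator does not need to know $\pi$. Suppose instead that links are deleted independently, at a common unknown rate bounded away from one, from complete lists of bounded size. For i.i.d. errors and $\rho$ bounded away from zero, we then estimate $\rho$, the regression coefficients and the deletion rate at the parametric rate up to logarithms. The weights and spurious links may be arbitrary, and on lattices the errors need only a fractional moment. In both settings the active variables are selected consistently.

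**Keywords:** Spatial autoregressive model; Misspecified weight matrix; Minimax rate; Missing links; Variable selection

## 1. Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973),
$$Y=\rho WY+X\beta+\varepsilon, \tag{1}$$
is a basic tool for dependent cross-sectional data. Its weak point is the weight matrix $W$, which the analyst must supply.

Song et al. (2021) brought the exponential squared loss of Wang et al. (2013) to variable selection in (1), with the aim of resisting both outliers and an inaccurate $W$. In their simulations they delete up to 80% of the links or insert spurious ones. The selected variables remain largely correct, but the estimate of $\rho=0.5$ falls to about $0.25$. Their theory treats $W$ as correct. This leaves a basic question: how wrong can the weight matrix be before $\rho$ and $\beta$ cannot be estimated by any method?

There are three main types of earlier work on an uncertain $W$. The first tests or averages a collection of candidate matrices (Kelejian, 2008; Zhang and Yu, 2018). The second replaces knowledge of $W$ by replication, through a panel or many groups (Blume et al., 2015; de Paula et al., 2020; Lewbel et al., 2023).

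The third type, which is the closest to this paper, restricts the errors in $W$ or the structure of the true network. Lewbel et al. (2024) show that a vanishing proportion of errors can be ignored. Lewbel et al. (2025) correct random misclassification using two reports of each link. Boucher and Houndetoungan (2025) start from a consistent estimate of the distribution of the network. Hayes and Levin (2026) and Li et al. (2026) denoise networks with low-rank or sparse structure, and Hoshino (2026) adjusts an uncertain network within GMM. Error rates cannot in general be learned from one noisy network alone (Chang et al., 2022), although outcomes can help in parametric mixture models for exogenous spillovers (Hardy et al., 2019).

To our knowledge, no earlier result gives a consistent estimator of $\rho$ from one cross-section when a fixed fraction of the rows is arbitrarily wrong. We observe, for each unit, only a bounded list of presumed neighbours, and call a list *complete* if it contains all the true ones. We assume i.i.d. Gaussian covariates independent of the network and the errors, as in the simulations of Song et al. (2021). We also assume a bounded number of active variables, $\rho\ge0$, and a nonnegative row-normalized $W$ with a bounded multiplier. The contributions are as follows.

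1. We find the minimax rate for $\rho$ when an unidentified fraction $\pi$, not too close to one, of the lists is complete and the errors are sub-Gaussian (Theorems 2 and 3). For every fixed $\pi\in(0,1)$ it is $(\log n)^{-2}$. Thus 99% of arbitrarily wrong rows do not prevent consistency, while 1% already rule out every polynomial rate. Consistency persists for heavy-tailed errors.
2. We show that random deletion at a common unknown rate costs at most a logarithmic factor, for i.i.d. errors and $\rho$ bounded away from zero (Theorem 4). One noisy copy of the network suffices, without any model of link formation or of the weights.
3. We show that the active variables can be selected without any network data (Theorem 1). This is the easy part, and it accords with the numerical findings above.

The main idea is an extremal property. If all units outside a list are eliminated from (1), the reduced equation has total spatial coefficient at most $\rho$, with equality when the list is complete. The complete lists therefore sit at an endpoint of a distribution of slopes. We estimate the moments of this distribution and locate the endpoint.

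Several tools are borrowed. The elimination is related to stochastic complementation (Meyer, 1989). Inverse density weighting comes from the special regressor method (Lewbel, 2000; Khan and Tamer, 2010), and Masten (2018) uses covariate variation to identify random coefficients in simultaneous equations. Chebyshev polynomials and moment matching are used as in Cai and Low (2011) and Wu and Yang (2019); see Goldenshluger and Tsybakov (2004) for endpoint estimation under additive noise. The extrapolation in Section 2.4 is in the spirit of Cook and Stefanski (1994). The selection step follows Brillinger (1982) and Plan and Vershynin (2016).

Section 2 defines the estimators and Section 3 states their properties. Section 4 describes the computation and Section 5 concludes. The proofs are in the Appendix.

The main notation is as follows.

- $\varphi$ and $\varphi_R$ are the standard normal densities on $\mathbb R$ and $\mathbb R^R$.
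- $\partial_v$ is the derivative along the vector $v$.
- $T_m$ is the Chebyshev polynomial of degree $m$.
- $c$ and $C$ are positive constants that depend only on the constants $M,\Delta,a$ of Section 3. They may change from line to line.

## 2. Estimation and variable selection

### 2.1. Spatial autoregression with inaccurate neighbour lists

In (1), the unknown matrix $W$ has nonnegative entries, zero diagonal and unit row sums, and $0\le\rho<1$. The rows $X_i^T$ of $X$ have covariance $\Sigma\in\mathbb R^{p\times p}$. Put
$$K=I-\rho W,\quad S=K^{-1},\quad b=(\beta^T\Sigma\beta)^{1/2},\quad \theta=\beta/b,\quad U=X\theta,\quad V=bU+\varepsilon,$$
so that $Y=SV$. Let $\mathcal A=\{j:\beta_j\neq0\}$.

We observe $(X,Y)$ and lists $L_i\subset\{1,\dots,n\}\setminus\{i\}$, for example the positions of the nonzero entries in the rows of a working matrix. The *omitted weight* of unit $i$ is $w_i=\sum_{j\notin L_i}W_{ij}$, and the list is complete if $w_i=0$. A complete list may contain spurious members, and the weights of its members are unknown.

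For a set $R$ of units, let $K^R=K_{RR}-K_{RR^c}K_{R^cR^c}^{-1}K_{R^cR}$.

**Proposition 1.** *Let $i\in R$ and $w=\sum_{j\notin R}W_{ij}$. Then*
$$K^RY_R=bU_R+\zeta, \tag{2}$$
*where $\zeta$ is a function of $\varepsilon$ and $U_{R^c}$. Moreover $K^R=I-Q$, where $Q$ is nonnegative with row sums at most $\rho$, and*
$$1-\rho+\rho(1-\rho)w\le (K^R\mathbf 1)_i\le 1-\rho+w,\qquad 1-w\le K^R_{ii}\le1 . \tag{3}$$
*If $w=0$, then $\zeta_i=\varepsilon_i$ and the other coordinates of $\zeta$ do not involve $\varepsilon_i$.*

Define the vectors $v_1=\mathbf 1$ and $v_2=-e_i$ in $\mathbb R^R$, and the *slopes* $x_l(i,R)=(K^Rv_l)_i/b$. By (3),
$$\tau_l^*\le x_l(i,R)\le\tau_l^*+w/b,\qquad\text{where }\ \tau_1^*=\frac{1-\rho}b,\quad \tau_2^*=-\frac1b . \tag{4}$$
Our task is to estimate the two endpoints $\tau_1^*$ and $\tau_2^*$.

Let $A=M^2+1$, where $M$ is the constant of Section 3. The assumptions there give $1/A\le 1/b\le A-1$, so all slopes lie in $[1-A,A-1]$. Given estimates $\hat\tau_1,\hat\tau_2,\hat\theta$, let $1/\hat b$ be the projection of $-\hat\tau_2$ onto $[1/A,A]$, and set
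$$\hat\rho=\operatorname{Proj}_{[0,1]}(1-\hat b\hat\tau_1),\qquad \hat\beta=\hat b\,\hat\theta. \tag{5}$$
Any estimator below is set to zero when it is undefined.

### 2.2. Variable selection

Let $Z_i=\arctan Y_i$ and $\lambda=\{\log(np)/n\}^{1/3}$. Compute
$$\tilde\gamma\in\arg\min_\gamma\ \frac1{2n}\|Z-X\gamma\|^2+\lambda\|\gamma\|_1,\qquad \hat{\mathcal A}=\{j:|\tilde\gamma_j|>\sqrt\lambda\}.$$
Let $\hat\gamma$ be the least squares coefficient of $Z$ on the columns in $\hat{\mathcal A}$, completed by zeros. Set $\hat\theta=\sqrt n\,\hat\gamma/\|X\hat\gamma\|$ and $\hat U=X\hat\theta$.

### 2.3. Estimation with arbitrary lists

Fix an even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$, vanishes outside $[-2,2]$, and satisfies $|\chi^{(k)}|\le C^{k+1}(k!)^2$ for all $k$. The usual cutoff built from $e^{-1/x}$ has these properties.

The tuning parameters are a truncation level $\Lambda\ge1$, an integer $m$ and a tolerance $\delta$. Let $R_i=\{i\}\cup L_i$. For $l=1,2$ and $0\le k\le m$, put
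$$\hat\mu_{lk}=\frac1n\sum_{i=1}^n\frac{(-\hat U_i)^k}{k!}\,(\partial_{v_l}^k\varphi_{R_i})(Y_{R_i})\prod_{j\in R_i}\frac{\chi(\hat U_j/\Lambda)}{\varphi(\hat U_j)} . \tag{6}$$
This estimates the $k$th moment of a positive measure carried by the slopes $x_l(i,R_i)$.

Let $\hat\tau_l$ be the largest $\tau\in[-A,A-1]$ for which some nonnegative measure $\nu$ on $[\tau,A]$ satisfies
$$\Big|\int x^k\,d\nu-\hat\mu_{lk}\Big|\le\delta,\qquad k=0,\dots,m. \tag{7}$$
Then (5) gives $(\hat\rho,\hat\beta)$.

### 2.4. Estimation with randomly deleted links

Suppose that each $L_i$ arises from a complete list by keeping each member with an unknown probability $q$. Set
$$s=(\log\log n)^{1/3},\qquad h=(\log n)^{-3},\qquad \delta_n=n^{-1/2}(\log n)^{3\Delta+8}.$$
Let $\kappa$ be the flat-top kernel whose Fourier transform is $\chi$ (Politis and Romano, 1999), and let $\kappa_h=\kappa(\cdot/h)/h$. Put $\psi_k(x)=x^k\chi(x/(3A))$. For $l=0,1,2$, let $(y_l,\bar y_l)$ be $(0,0)$, $(s,s)$, $(-s,0)$ respectively.

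For $k=0,1,2$, $\tau\in[-A,A]$ and $z\in[1,M]$, define
$$\hat g_{lk}(\tau,z)=\frac1n\sum_{i=1}^n\frac{\psi_k(\hat U_i/s-\tau)}{\varphi(\hat U_i)}\,\kappa_h(Y_i-y_l)\prod_{j\in L_i}\Big\{1-z+z\,\frac{\chi(\hat U_j/(As))}{\varphi(\hat U_j)}\,\kappa_h(Y_j-\bar y_l)\Big\}, \tag{8}$$
$$\hat D_{lk}(\tau,z)=\hat g_{lk}(\tau,z)\,\hat g_{00}(0,z)-\hat g_{l0}(\tau,z)\,\hat g_{0k}(0,z).$$
In expectation, the factor $z$ changes the retention probability from $q$ to $qz$. We increase $z$ until the slopes stop varying. Precisely, let $(\check\tau_1,\check\tau_2,\check z)$ have the smallest $z$ among the solutions of
$$|\hat D_{11}(\tau_1,z)|+|\hat D_{12}(\tau_1,z)|+|\hat D_{21}(\tau_2,z)|\le\delta_n . \tag{9}$$
Set $\check q=1/\check z$, and obtain $(\check\rho,\check\beta)$ from (5) with $\check\tau_l$ in place of $\hat\tau_l$.

## 3. Large sample properties and minimax rates

Fix $M\ge12$, an integer $\Delta\ge1$ and $a\in(0,1]$. All other quantities may vary with $n$. The results hold along every sequence of models satisfying the assumptions, and hence uniformly. The matrix $W$ is nonrandom, and so are the lists except under Assumption 6.

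**Assumption 1.** For every $i$, $\sum_jS_{ij}^a\le M$ and $\sum_jS_{ji}^a\le M$.

**Assumption 2.** The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\varepsilon$. The eigenvalues of $\Sigma$, and the numbers $|\beta_j|$ for $j\in\mathcal A$, lie in $[1/M,M]$. Also $1\le|\mathcal A|\le M$ and $\log p=o(n)$.

**Assumption 3.** $E|\varepsilon_i|^{2a}\le M$ for every $i$.

**Assumption 4.** Every list has at most $\Delta$ members, and no unit belongs to more than $M\log n$ lists.

**Assumption 5.** $E\exp(\varepsilon_i^2/M^2)\le2$ for every $i$.

**Assumption 6.** The errors are i.i.d. and $\rho\ge1/M$. There are unobserved complete lists $L_i^*$ satisfying Assumption 4. Each member of $L_i^*$ is kept in $L_i$ according to a coin with success probability $q\in[1/M,1]$. The coins are independent of each other and of $(X,\varepsilon)$, except that the links $i\to j$ and $j\to i$ may share a coin.

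With $a=1$, Assumption 1 is the usual boundedness condition on the spatial multiplier (Lee, 2004). It places no bound on the true degrees. On a lattice with interactions of bounded range and $\rho$ bounded away from one, it holds for every $a>0$ with a suitable $M$, because $S_{ij}\le\rho^{\operatorname{dist}(i,j)}/(1-\rho)$. Assumption 3 then admits Cauchy errors.

Assumptions 3 and 5 allow arbitrary dependence and unequal means, and so cover bounded unit effects that are related to the network. Assumption 5 includes the normal mixtures that Song et al. (2021) use to generate outliers. In Assumption 6, the lists $L_i^*$ may contain arbitrary spurious links, which are subject to the same deletion as the true ones.

**Theorem 1 (Selection).** *Under Assumptions 1–3, $P(\hat{\mathcal A}=\mathcal A)\to1$ and $\|\hat\theta-\theta\|=O_p(n^{-1/2})$.*

Define
$$r_n(\pi)=\min\Big\{1,\ \Big(\frac{\operatorname{arccosh}(1/\pi)}{\log n}\Big)^2\Big\}.$$
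Note that $\operatorname{arccosh}^2(1/\pi)$ is of order $(1-\pi)+\log^2(1/\pi)$.

**Theorem 2 (Arbitrary lists).** *Let Assumptions 1–4 hold, and suppose that $w_i\le\eta$ for at least $\pi n$ units.*

*(i) Let Assumption 5 hold. There are positive constants $c_0<1/2$, $c_1$, $c_2$ and $C$ with the following property. Take $\Lambda^2=c_1\log n$, $m=\lfloor c_2\log n\rfloor$ and $\delta=n^{-2c_0}$. Whenever $0<\pi\le1-n^{-c_0}$, with probability tending to one,*
$$|\hat\rho-\rho|+\|\hat\beta-\beta\|\le C\{r_n(\pi)+\eta\}.$$

*(ii) Without Assumption 5, keep the same $\Lambda$ and take $m=\lfloor(\log\log n)^{1/3}\rfloor$ and $\delta=e^{-m^2}$. If $\pi>0$ is fixed and $\eta\to0$, then $|\hat\rho-\rho|+\|\hat\beta-\beta\|\to0$ in probability.*

**Theorem 3 (Lower bound).** *Let $a=1$. There is an absolute constant $c>0$ such that, for all large $n$ and all $0<\pi\le1-n^{-1/2}$,*
$$\inf_{\tilde\rho}\ \sup\ P\{|\tilde\rho-\rho|\ge c\,r_n(\pi)\}\ge1/4 .$$
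*The infimum is over all estimators. The supremum is over the models that satisfy Assumptions 1–5 and have at least $\pi n$ complete lists. The bound holds even if $\beta$ and $\Sigma$ are known, the errors are i.i.d. $\mathcal N(0,1)$, and each list has at most one member.*

For $a=1$, $\eta=0$ and $\pi\le1-n^{-c_0}$, Theorems 2 and 3 show that $r_n(\pi)$ is the minimax rate. In particular, uniformly consistent estimation of $\rho$ is possible exactly when $\log(1/\pi)=o(\log n)$. A complete list with one member determines its row of $W$. The lower bound therefore also applies when the working matrix is exactly right on a fraction $\pi$ of its rows.

**Theorem 4 (Random deletion).** *Under Assumptions 1–3 and 6, with probability tending to one,*
$$|\check\rho-\rho|+\|\check\beta-\beta\|+|\check q-q|\le C\,n^{-1/2}(\log n)^{3\Delta+8}.$$

Up to the logarithmic factor, this is the rate available when $W$ is known.

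## 4. Computation and choice of the tuning parameters

**Algorithm 1.**

1. Compute $\hat{\mathcal A}$ and $\hat\theta$ by one Lasso fit and one least squares fit.
2. For arbitrary lists, compute (6) and find $\hat\tau_1,\hat\tau_2$ by bisection in (7).
3. For randomly deleted links, compute (8) and search (9) over its three scalar variables.
4. Return the estimates (5).

Feasibility in (7) is monotone in $\tau$. For fixed $\tau$ it is a truncated Hausdorff moment problem, and so a semidefinite feasibility problem of size $O(m)$. No matrix of order $n$ is inverted. The tuning parameters depend only on $n$, $p$ and the constants $M,\Delta,a$. They do not depend on $\pi$, $\eta$ or $q$.

## 5. Conclusions and discussions

Under the assumptions of Section 3, the effect of an inaccurate weight matrix can be summarized as follows.

- Variable selection needs no information on the network.
- Arbitrary errors in a majority of the rows do not prevent consistent estimation of $\rho$ and $\beta$. There is no barrier at one half, because a unit with a wrong list still obeys the model and can only understate the spatial effect.
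- Arbitrary errors in a fixed fraction of the rows force a logarithmic rate. Random deletion at a common unknown rate permits a nearly parametric one.

These results describe what is statistically possible. The constants are large, the estimators have not been tuned for small samples, and we prove no limiting distribution. The covariates must be Gaussian and independent across units, which is most natural in randomized designs. The least favourable networks in Theorem 3 have diffuse unlisted links, and we do not know whether the rate improves when the true degrees are bounded.

## Appendix. Proof of theorems

**Proof of Proposition 1.** Let $H=R^c$ and $B=(I-\rho W_{HH})^{-1}W_{HR}$, which is nonnegative. Solving the equations in $H$ for $Y_H$ and substituting gives (2), with
$$Q=\rho W_{RR}+\rho^2W_{RH}B,\qquad \zeta=\varepsilon_R+\rho W_{RH}(I-\rho W_{HH})^{-1}V_H .$$
Since $(I-\rho W_{HH})\mathbf 1\ge W_{HR}\mathbf 1$, we have $B\mathbf 1\le\mathbf 1$. Hence
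$$\rho(1-w)\le(Q\mathbf 1)_i\le\rho(1-w)+\rho^2w,\qquad 0\le Q_{ii}\le\rho^2w .$$
The same argument applies to every row of $Q$. If $w=0$, row $i$ of $W_{RH}$ vanishes, which gives the last claim. ∎

**Preliminaries.** Assumption 1 bounds the row and column sums of $S$ by $M^{1/a}$. Therefore $1-\rho\ge c$ and $\|S\|_2\le C$.

Let $|R|\le\Delta+1$. By Proposition 1, $\|K^R\|_2\le C$, and the eigenvalues of $K^R$ lie within $\rho$ of one. Thus
$$J=\det(K^R)/b^{|R|}\in[c,C].$$
We have $E|Y_j|^a\le\sum_lS_{jl}^aE|V_l|^a\le C$, so (2) gives $E|\zeta_j|^a\le C$. Under Assumption 5, the triangle inequality for the sub-Gaussian norm shows in the same way that $Y_j$ and $\zeta_j$ are uniformly sub-Gaussian.

Finally, $U_R$ is standard normal and independent of $(\varepsilon,U_{R^c})$. A linear change of variables in (2) gives, whenever the integral converges absolutely,
$$E\Big[\frac{F(U_R,Y_R)}{\varphi_R(U_R)}\ \Big|\ \varepsilon,U_{R^c}\Big]=J\int F(u(y),y)\,dy,\qquad u(y)=\frac{K^Ry-\zeta}{b}. \tag{A.1}$$

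**Proof of Theorem 1.** Let $\omega_n=n^{-1}\sum_iS_{ii}E[(1+Y_i^2)^{-1}\mid\varepsilon]$, so that $\omega_n\le C$. We have $S_{ii}\ge1$ and $1+y^2\le(1+|y|^a)^{2/a}$. Jensen's inequality then gives
$$\omega_n\ge\Big(1+n^{-1}\sum_iE[|Y_i|^a\mid\varepsilon]\Big)^{-2/a},$$
and hence $1/\omega_n=O_p(1)$.

Gaussian integration by parts gives $E[U^TZ\mid\varepsilon]=nb\,\omega_n$. The gradient of $U^TZ$ in $U$ has norm at most $C(\sqrt n+\|U\|)$. The Gaussian Poincaré inequality, $\operatorname{Var}f\le E\|\nabla f\|^2$, therefore gives $\operatorname{Var}(U^TZ\mid\varepsilon)\le Cn$. With $e=Z-\omega_nX\beta=Z-\omega_nbU$, it follows that $U^Te/n=O_p(n^{-1/2})$.

Write $X_i=\Sigma\theta\,U_i+X_i^\perp$. The $X_i^\perp$ are i.i.d. Gaussian and independent of $(U,\varepsilon)$, and hence of $e$. Since $\|e\|^2=O_p(n)$,
$$\|X^Te/n\|_\infty=O_p\big(\sqrt{\log(2p)/n}\big)=o_p(\lambda),\qquad \|X_{\mathcal A}^Te/n\|=O_p(n^{-1/2}). \tag{A.2}$$

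Put $d=\tilde\gamma-\omega_n\beta$ and $\hat\Sigma=X^TX/n$. When $\|X^Te/n\|_\infty\le\lambda/2$, optimality of $\tilde\gamma$ yields
$$\|d_{\mathcal A^c}\|_1\le3\|d_{\mathcal A}\|_1,\qquad d^T\hat\Sigma d\le3\lambda\|d_{\mathcal A}\|_1 .$$
Thus $\|d\|_1\le4\sqrt M\|d\|$. Since $\log p=o(n)$, we have $\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|=o_p(1)$. So $d^T\hat\Sigma d\ge\|d\|^2/(2M)$ and $\|d\|\le C\lambda$ with probability tending to one.

Thresholding at $\sqrt\lambda$ therefore recovers $\mathcal A$. By (A.2), $\hat\gamma=\omega_n\beta+O_p(n^{-1/2})$, and normalization gives the claim for $\hat\theta$. ∎

Since $|\mathcal A|\le M$, Theorem 1 also gives
$$\max_i|\hat U_i-U_i|=O_p\big(\sqrt{\log n/n}\big). \tag{A.3}$$

**Proof of Theorem 2.** Fix $l\in\{1,2\}$ and drop it from the notation. Write $x_i=x_l(i,R_i)$, let $J_i$ be the constant $J$ for $R_i$, and define
$$\nu^*=\frac1n\sum_iJ_i\,\delta_{x_i},\qquad \mu_k=\int x^k\,d\nu^* .$$
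By (4), $\nu^*$ is supported on $[\tau^*,A]$, and
$$\nu^*([\tau^*,\tau^*+A\eta])\ge c\pi,\qquad \nu^*((\tau^*+A\eta,\infty))\le C(1-\pi). \tag{A.4}$$
Let $\tilde\mu_k$ be (6) with $U$ in place of $\hat U$.

*Step 1: bias.* The Hermite polynomials satisfy Cramér's inequality $|H_k(x)|\le2\sqrt{k!}\,e^{x^2/4}$. After rotating $v$ onto a coordinate axis, this gives
$$|\partial_v^k\varphi_R(y)|\le C\|v\|^k\sqrt{k!}\,e^{-\|y\|^2/4},\qquad \|\nabla\partial_v^k\varphi_R(y)\|\le C\|v\|^k\sqrt{(k+1)!}. \tag{A.5}$$
By (A.1), the conditional mean of the $i$th summand of $\tilde\mu_k$ is
$$J_i\int\frac{(-u_i(y))^k}{k!}\,\partial_v^k\varphi_{R_i}(y)\prod_{j\in R_i}\chi(u_j(y)/\Lambda)\,dy. \tag{A.6}$$
The function $u_i(y)$ is affine, with $\partial_vu_i=x_i$. Without the cutoffs, $k$ integrations by parts therefore show that (A.6) equals $J_ix_i^k$, whatever the value of $\zeta$.

By (A.5), the mean absolute error caused by the cutoffs is at most
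$$C^{k+1}(k!)^{-1/2}\,E\big[|u_i(y)|^k\,1\{\max_j|u_j(y)|>\Lambda\}\big],$$
where $y\sim\mathcal N(0,2I)$ is independent of $\zeta$. Under Assumption 5 the $u_j(y)$ are uniformly sub-Gaussian, so $(E\,u_i(y)^{2k})^{1/2}\le C^k\sqrt{k!}$. The Cauchy–Schwarz inequality gives
$$E\big|E[\tilde\mu_k\mid\varepsilon]-\mu_k\big|\le C^{k+1}e^{-c\Lambda^2}. \tag{A.7}$$

Without Assumption 5, integrate by parts in (A.6) with the cutoffs in place. Put $G(z)=z_i^k\prod_j\chi(z_j)$ and $\bar v=K^{R_i}v/b$. Then (A.6) equals
$$J_i\int\varphi_{R_i}(y)\,\frac{(\partial_{\bar v}^kG)(u(y)/\Lambda)}{k!}\,dy .$$
The last factor equals $x_i^k$ when $\max_j|u_j(y)|<\Lambda$. By Leibniz's rule it is everywhere bounded by $e^{Cm^2}$. Markov's inequality and $E|\zeta_j|^a\le C$ now give
$$E\big|E[\tilde\mu_k\mid\varepsilon]-\mu_k\big|\le e^{Cm^2}\Lambda^{-a}. \tag{A.8}$$

*Step 2: stochastic error.* Use (A.5) and the inequality $x^k/\sqrt{k!}\le e^{x^2/2}$ for $x\ge0$. Each summand of (6) is then Lipschitz in $(U_{R_i},Y_{R_i})$ with constant $\ell=C(m+1)e^{C\Lambda^2}$.

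Each unit occurs in at most $C\log n$ of the sets $R_i$, and $\partial Y/\partial U=bS$ has bounded norm. So the gradient of $\tilde\mu_k$ in $U$ has norm at most $C\ell n^{-1/2}\log n$. The Poincaré inequality, applied given $\varepsilon$, and (A.3) yield
$$\max_{k\le m}\big|\hat\mu_k-E[\tilde\mu_k\mid\varepsilon]\big|=O_p\big((m+1)^2e^{C\Lambda^2}n^{-1/2}\log n\big). \tag{A.9}$$

Choose $c_1$ so small that $e^{C\Lambda^2}\le n^{1/4}$. In case (i), (A.7) and (A.9) give $\max_k|\hat\mu_k-\mu_k|=O_p(C^mn^{-4c_0})$ for some $c_0\in(0,1/20]$. Choose $c_2$ so small that $C^m\le n^{c_0}$, both for this constant and for the one in Step 3. Then
$$P\big\{\max_{k\le m}|\hat\mu_k-\mu_k|\le\delta\big\}\to1. \tag{A.10}$$
In case (ii), $m^2=o(\log\Lambda)$, so (A.10) follows from (A.8) and (A.9).

*Step 3: the endpoint.* Work on the event in (A.10). The measure $\nu^*$ satisfies (7), so $\hat\tau\ge\tau^*$. Let $\hat\nu$ be a measure on $[\hat\tau,A]$ satisfying (7), and put
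$$P(x)=T_m\Big(\frac{A+\hat\tau-2x}{A-\hat\tau}\Big)-1 .$$
Since $1\le A-\hat\tau\le2A$, the absolute values of the coefficients of $P$ sum to at most $C^m$. On $[\hat\tau,A]$ we have $-2\le P\le0$. For $x<\hat\tau$ we have $P(x)\ge T_m(1+(\hat\tau-x)/A)-1\ge0$. Consequently
$$\int P\,d\nu^*\le\int P\,d\hat\nu+2C^m\delta\le2C^m\delta .$$

Suppose that $d=\hat\tau-\tau^*-A\eta$ is positive. Then (A.4) gives
$$T_m(1+d/A)\le1+C\,\frac{1-\pi+C^m\delta}{\pi}. \tag{A.11}$$
Since $d/A\le2$, the left side equals $\cosh(m\operatorname{arccosh}(1+d/A))\ge\cosh(cm\sqrt d)$.

In case (i), $C^m\delta\le n^{-c_0}\le1-\pi$. For $C\ge1$ we have $1+C(\cosh x-1)\le\cosh(\sqrt Cx)$. Apply this with $\cosh x=1/\pi$. Then (A.11) yields
$$d\le Cm^{-2}\operatorname{arccosh}^2(1/\pi).$$
As $d$ is also bounded, $d\le Cr_n(\pi)$. In case (ii), the right side of (A.11) is bounded and $m\to\infty$, so $d\to0$.

The map in (5) is Lipschitz on bounded sets and returns $(\rho,\beta)$ at the true values. In case (i), $n^{-1/2}=o(r_n(\pi))$. Both claims now follow from Theorem 1. ∎

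**Proof of Theorem 3.** The class of models grows as $\pi$ decreases, and $r_n(n^{-1/2})\ge1/4$. We may therefore assume $\pi\ge n^{-1/2}$. Write $\bar\pi=1-\pi$. Take $\Sigma=I$, $\beta=e_1$ and i.i.d. standard normal errors.

*Step 1: two priors for a slope.* Let $B$ be a large absolute constant, $m=\lceil B\log n\rceil$ and $\rho_0=1/4$. Define $\rho_1=\rho_0+d$ by
$$T_m(1+2d/\rho_0)=1/\pi .$$
With $x=\operatorname{arccosh}(1/\pi)/m\le1/B$, we have $d=(\cosh x-1)/8\in[x^2/16,x^2/8]$. Hence
$$d\ge c\,r_n(\pi)/B^2,\qquad d\le C\bar\pi/B^2,\qquad \rho_1\le1/2. \tag{A.12}$$
For the middle bound, use $\operatorname{arccosh}^2(1/\pi)\le C\bar\pi$ if $\pi\ge1/2$, and $x\le1/B$ otherwise.

Let $\rho_0=t_0>t_1>\dots>t_m=0$ be the points at which $T_m(2t/\rho_0-1)=(-1)^j$, for $j=0,\dots,m$. Lagrange interpolation gives $P(\rho_1)=\sum_j\ell_jP(t_j)$ for all polynomials of degree at most $m$, where
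$$\ell_j=\prod_{k\ne j}\frac{\rho_1-t_k}{t_j-t_k}.$$
The sign of $\ell_j$ is $(-1)^j$, and $\ell_0\ge1$. Taking $P=1$ and $P(t)=T_m(2t/\rho_0-1)$ shows that $\sum_j\ell_j=1$ and $\sum_j|\ell_j|=1/\pi$. Put $\pi'=2\pi/(1+\pi)$ and
$$G_0=\pi'\sum_{j\text{ even}}\ell_j\,\delta_{t_j},\qquad G_1=\pi'\Big(\delta_{\rho_1}+\sum_{j\text{ odd}}|\ell_j|\,\delta_{t_j}\Big).$$
These are probability measures with the same first $m$ moments. Each $G_r$ is supported on $[0,\rho_r]$ and has an atom of mass at least $\pi'$ at $\rho_r$.

*Step 2: the networks.* Let $N=\lceil\bar\pi n/4\rceil$ and $H=\{1,\dots,N\}$. A unit in $H$ has an empty list and gives equal weights to the other units of $H$. A unit $i>N$ has the list $\{i-1\}$.

Under hypothesis $r\in\{0,1\}$, let $\rho=\rho_r$ and draw $\vartheta_i$ i.i.d. from $G_r$. Unit $i>N$ gives weight $\vartheta_i/\rho$ to $i-1$ and spreads the remainder uniformly over $H$. With $\bar Y$ the mean response in $H$,
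$$Y_i=\vartheta_i(Y_{i-1}-\bar Y)+\rho\bar Y+U_i+\varepsilon_i,\qquad i>N. \tag{A.13}$$

The list of unit $i>N$ is complete if $\vartheta_i=\rho$. The number of such units dominates a binomial variable with parameters $(n-N,\pi')$. For large $n$, this variable has mean at least $n\pi(1+\bar\pi/6)$ and variance at most $2n\pi\bar\pi$. By Chebyshev's inequality it is at least $\pi n$, except with probability $O(1/(n\pi\bar\pi))=o(1)$.

On this event, at most $\bar\pi n\le4N$ units $i>N$ have $\vartheta_i<\rho$. The column sums $\sigma=S^T\mathbf 1$ solve $\sigma=\mathbf 1+\rho W^T\sigma$. So $\sigma_j\le2$ for $j>N$, and
$$\max_H\sigma\le1+\tfrac12\big(\max_H\sigma+8+2\big).$$
All column sums are thus at most $12$, and the row sums are at most $2$. The model belongs to the stated class.

*Step 3: the two laws are close.* Let $P_0$ and $P_1$ be the laws of $(X,Y)$, averaged over the $\vartheta_i$. Let $P'$ be defined like $P_0$, with $\rho=\rho_0$ in $H$ and in (A.13), but with the $\vartheta_i$ drawn from $G_1$.

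Condition on $X$ and $Y_1,\dots,Y_{i-1}$, and put $D_i=Y_{i-1}-\bar Y$. Up to a common shift, the conditional laws of $Y_i$ under $P_0$ and $P'$ are $\int\mathcal N(\vartheta D_i,1)\,dG_r(\vartheta)$ for $r=0,1$. Expand the difference of their densities, divided by $\varphi$, in Hermite polynomials. The first $m$ moments agree and the others differ by at most one. The $L^1$ distance is therefore at most
$$\Big(\sum_{k>m}D_i^{2k}/k!\Big)^{1/2},$$
which is at most $2^{-m/2}$ when $D_i^2\le m/8$.

Under $P_0$, given the $\vartheta_j$, the variable $D_i$ is centred normal with variance at most $32$. Summing the conditional distances over $i$ gives
$$\operatorname{TV}(P_0,P')\le n\big(2^{-m/2}+2e^{-m/512}\big)=o(1)$$
for large $B$.

To compare $P'$ with $P_1$, reveal the $\vartheta_i$, which can only increase the Kullback–Leibler divergence. Put $F=d\,W_{HH}(I-\rho_0W_{HH})^{-1}$. This matrix is symmetric, $\|F\|_2\le1/2$, and $\|W_{HH}\|_F^2\le2$. The units in $H$ contribute
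$$-\log\det(I-F)-\operatorname{tr}F+\|F\|_F^2\le Cd^2 .$$
By (A.13), the other units contribute at most $nd^2E\bar Y^2/2\le4nd^2/N$. By (A.12), the total divergence is at most $Cd^2/\bar\pi\le C/B^4$. Pinsker's inequality gives $\operatorname{TV}(P',P_1)\le1/4$ for large $B$.

Every test between $P_0$ and $P_1$ thus has total error at least $3/4-o(1)$. Both priors put mass $1-o(1)$ on the stated class. So every estimator errs by at least $d/2$, with probability at least $3/8-o(1)$, at some model in the class. The first bound in (A.12) completes the proof. ∎

**Proof of Theorem 4.** Let $\tilde g_{lk}$ be (8) with $U$ in place of $\hat U$. Put $v_0=0$, $x_0(i,R)=0$ and $\tau_0^*=0$.

*Step 1: the expectation.* Put $t=qz$, so that $t\ge1/M$. Let $\alpha=(i,R)$ range over the pairs with $i\in R\subset\{i\}\cup L_i^*$, and give $\alpha$ the weight
$$p_\alpha=n^{-1}t^{|R|-1}(1-t)^{|L_i^*|-|R|+1}.$$
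These weights sum to one, and they are nonnegative if $t\le1$. Call $\alpha$ complete if $\sum_{j\notin R}W_{ij}=0$.

Averaging over the coins replaces each product $\prod_{j\in L_i}(1-z+zf_j)$ in (8) by $\prod_{j\in L_i^*}(1-t+tf_j)$. Expand this product and apply (A.1). It follows that $E\tilde g_{lk}$ is the $p_\alpha$-weighted sum of the kernel smoothings, at the point $sv_l$, of the functions
$$G_\alpha(y)=J_\alpha\,E\Psi(u(y)),\qquad \Psi(u)=\psi_k(u_i/s-\tau)\prod_{j\in R\setminus\{i\}}\chi(u_j/(As)).$$

The derivative bounds on $\chi$ imply that the Fourier transform of $\Psi$ is at most $Cs^{\Delta+1}\exp(-c\|\xi\|^{1/2})$ in modulus. The same bound holds for $G_\alpha$, which is an average of translates of $J_\alpha\Psi(K^Ry/b)$. Smoothing leaves the frequencies $\|\xi\|_\infty\le1/h$ unchanged. Its bias is therefore at most $Cs^{\Delta+1}\exp(-ch^{-1/2})=o(1/n)$. Thus, uniformly in $(\tau,z)$,
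$$E\tilde g_{lk}=g_{lk}+o(1/n),\qquad g_{lk}(\tau,z)=\sum_\alpha p_\alpha\,g_{\alpha,lk}(\tau),\qquad g_{\alpha,lk}(\tau)=G_\alpha(sv_l).$$
The functions $g_{lk}$ are bounded by $C$. Define $D_{lk}$ from them in the same way as $\hat D_{lk}$.

*Step 2: stochastic error.* Each summand of (8), and its derivative in $\tau$, is bounded and Lipschitz in the variables $(U_j,Y_j)$ with constant
$$B_n=Ce^{Cs^2}h^{-\Delta-2}=(\log n)^{3\Delta+6+o(1)}.$$
Resampling $(U_j,\varepsilon_j)$ changes $Y_r$ by $S_{rj}(V_j'-V_j)$. Since $\min(1,x)\le x^a$, it changes $n\tilde g_{lk}$ by at most
$$CB_n\log n\,\Big(1+|V_j'-V_j|^a\sum_rS_{rj}^a\Big).$$
By Assumptions 1 and 3, this has second moment at most $CB_n^2\log^2n$. Resampling one of the at most $\Delta n$ coins changes at most two summands. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\tilde g_{lk}\le CB_n^2n^{-1}\log^2n,$$
and the same bound holds for the derivative in $\tau$.

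Now $\tilde g_{lk}$ is a polynomial of degree at most $\Delta$ in $z$. Also $\sup_\tau|f|\le C\int_{-A}^A(|f|+|f'|)\,d\tau$ for every smooth $f$. Together with (A.3) and Step 1, these facts give
$$\sup_{\tau,z}|\hat D_{lk}-D_{lk}|=o_p(\delta_n). \tag{A.14}$$

*Step 3: an exact identity and an approximate one.* Write $x_{\alpha l}=x_l(i,R)$. At $y=sv_l$,
$$u_i/s=x_{\alpha l}-\zeta_i/(bs),\qquad |u_j|/s\le A-1+|\zeta_j|/(bs).$$
Let $\alpha$ be complete. By Proposition 1, $x_{\alpha l}=\tau_l^*$, and $\zeta_i=\varepsilon_i$ is independent of the other coordinates of $\zeta$. The errors are identically distributed, so
$$g_{\alpha,lk}(\tau_l^*)=a_{\alpha l}\,E\psi_k(-\varepsilon_1/(bs)), \tag{A.15}$$
where $a_{\alpha l}$ does not depend on $k$.

For every $\alpha$, we have $\max_j|\zeta_j|\le b\sqrt s$ except with probability $O(s^{-a/2})$. On that event all the cutoffs equal one. Therefore
$$g_{\alpha,lk}(\tau)=J_\alpha(x_{\alpha l}-\tau)^k+o(1), \tag{A.16}$$
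uniformly in $\alpha$, where the remainder tends to zero in the norm of $C^1[-A,A]$.

For $l,k\in\{1,2\}$, write $D_{lk}=\sum_{\alpha,\alpha'}p_\alpha p_{\alpha'}d_{\alpha\alpha'}$, with
$$d_{\alpha\alpha'}(\tau)=g_{\alpha,lk}(\tau)\,g_{\alpha',00}(0)-g_{\alpha,l0}(\tau)\,g_{\alpha',0k}(0).$$
By (A.16),
$$d_{\alpha\alpha'}(\tau)=J_\alpha J_{\alpha'}(x_{\alpha l}-\tau)^k+o(1)\quad\text{in }C^1 .$$
If $\alpha$ and $\alpha'$ are both complete, then $d_{\alpha\alpha'}(\tau_l^*)=0$ by (A.15), and the main term also vanishes at $\tau_l^*$. For such pairs the remainder is thus $o(1)|\tau-\tau_l^*|$.

For $t\le1$, the incomplete $\alpha$ have total weight at most $\Delta(1-t)$. Put $\bar J=\sum_\alpha p_\alpha J_\alpha\in[c,C]$. We obtain, uniformly for $t\le1$,
$$D_{lk}(\tau,z)=\bar J\sum_\alpha p_\alpha J_\alpha(x_{\alpha l}-\tau)^k+o(1)\{|\tau-\tau_l^*|+1-t\}. \tag{A.17}$$
In particular, $D_{lk}(\tau_l^*,1/q)=0$.

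*Step 4: identification.* Let $t\le1$. The pairs with $R=\{i\}\cup L_i^*$ have total weight at least $M^{-\Delta}$, and their slope $x_{\alpha1}$ equals $\tau_1^*$.

For each $i$, fix a member $j$ of $L_i^*$ with $W_{ij}\ge1/\Delta$. The pairs that omit this member have total weight $1-t$. By (3) and $\rho\ge1/M$, they have $x_{\alpha1}\ge\tau_1^*+c$. Every $\tau$ is at distance at least $c/2$ from all slopes in one of these two groups. Hence
$$\sum_\alpha p_\alpha J_\alpha(x_{\alpha1}-\tau)^2\ge c(1-t).$$
Since complete pairs have $x_{\alpha l}=\tau_l^*$, we also have
$$|\tau-\tau_l^*|\le C\Big|\sum_\alpha p_\alpha J_\alpha(x_{\alpha l}-\tau)\Big|+C(1-t).$$
Combine these bounds with (A.17) and absorb the $o(1)$ terms. For large $n$ and all $t\le1$,
$$(1-t)+|\tau_1-\tau_1^*|+|\tau_2-\tau_2^*|\le C\{|D_{11}(\tau_1,z)|+|D_{12}(\tau_1,z)|+|D_{21}(\tau_2,z)|\}. \tag{A.18}$$

By (A.14) and (A.17), the point $(\tau_1^*,\tau_2^*,1/q)$ satisfies (9) with probability tending to one. On that event $\check z\le1/q$, so (A.18) applies at the estimator. By (9) and (A.14), its right side is at most $C\delta_n$ with probability tending to one. The conclusion follows from (5) and Theorem 1. ∎

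## References

Blume, L.E., Brock, W.A., Durlauf, S.N., Jayaraman, R., 2015. Linear social interactions models. J. Polit. Econ. 123, 444–496.

Boucher, V., Houndetoungan, A., 2025. Estimating peer effects using partial network data. arXiv:2509.08145.

Brillinger, D.R., 1982. A generalized linear model with "Gaussian" regressor variables. In: A Festschrift for Erich L. Lehmann. Wadsworth, pp. 97–114.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist. 39, 1012–1041.

Chang, J., Kolaczyk, E.D., Yao, Q., 2022. Estimation of subgraph densities in noisy networks. J. Amer. Statist. Assoc. 117, 361–374.

Cliff, A.D., Ord, J.K., 1973. Spatial Autocorrelation. Pion, London.

Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. J. Amer. Statist. Assoc. 89, 1314–1328.

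de Paula, Á., Rasul, I., Souza, P.C.L., 2020. Identifying network ties from panel data: theory and an application to tax competition. arXiv:1910.07452.

Goldenshluger, A., Tsybakov, A., 2004. Estimating the endpoint of a distribution in the presence of additive observation errors. Statist. Probab. Lett. 68, 39–49.

Hardy, M., Heath, R.M., Lee, W., McCormick, T.H., 2019. Estimating spillovers using imprecisely measured networks. arXiv:1904.00136.

Hayes, A., Levin, K., 2026. Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Hoshino, T., 2026. Network-adjusted GMM estimation under network uncertainty. arXiv:2607.10613.

Kelejian, H.H., 2008. A spatial J-test for model specification against a single or a set of non-nested alternatives. Lett. Spat. Resour. Sci. 1, 3–11.

Khan, S., Tamer, E., 2010. Irregular identification, support conditions, and inverse weight estimation. Econometrica 78, 2021–2042.

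Lee, L.-F., 2004. Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. Econometrica 72, 1899–1925.

Lewbel, A., 2000. Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. J. Econometrics 97, 145–177.

Lewbel, A., Qu, X., Tang, X., 2023. Social networks with unobserved links. J. Polit. Econ. 131, 898–946.

Lewbel, A., Qu, X., Tang, X., 2024. Ignoring measurement errors in social networks. Econom. J. 27, 171–187.

Lewbel, A., Qu, X., Tang, X., 2025. Estimating social network models with link misclassification. Working paper.

Li, Y., de Paula, Á., Wang, W., 2026. Estimating network spillovers under dense measurement error. arXiv:2607.19625.

Masten, M.A., 2018. Random coefficients on endogenous variables in simultaneous equations models. Rev. Econ. Stud. 85, 1193–1250.

Meyer, C.D., 1989. Stochastic complementation, uncoupling Markov chains, and the theory of nearly reducible systems. SIAM Rev. 31, 240–272.

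Plan, Y., Vershynin, R., 2016. The generalized Lasso with non-linear observations. IEEE Trans. Inform. Theory 62, 1528–1537.

Politis, D.N., Romano, J.P., 1999. Multivariate density estimation with general flat-top kernels of infinite order. J. Multivariate Anal. 68, 1–25.

Song, Y., Liang, X., Zhu, Y., Lin, L., 2021. Robust variable selection with exponential squared loss for the spatial autoregressive model. Comput. Statist. Data Anal. 155, 107094.

Wang, X., Jiang, Y., Huang, M., Zhang, H., 2013. Robust variable selection with exponential squared loss. J. Amer. Statist. Assoc. 108, 632–643.

Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist. 47, 857–883.

Zhang, X., Yu, J., 2018. Spatial weights matrix selection and model averaging for spatial autoregressive models. J. Econometrics 203, 1–18.
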